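# The optimal Koopman-based bound: What the determinant measures for full-rank weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Koopman-based bound of Hashimoto et al. controls networks with full-rank weights by placing them in a reproducing kernel Hilbert space. We determine the best bound that any such space can give. Consider invertible networks of width $d\ge3$ with a Gaussian output and a smooth leaky ReLU whose slopes have ratio $\kappa$. Unless the layers are forced to be contractions, the optimum is a product of one factor $\|W\|^{d/2}/|\det W|^{1/2}$ per weight matrix and one factor $\kappa^{(d-1)/2}$ per activation. Our upper and lower bounds agree up to a constant independent of the depth and the weights. Thus no kernel removes the determinant, and none removes the dependence on $d$ for orthogonal weights. The Sobolev spaces used previously cost at least $d^{(1/2-o(1))d}$ per activation. The optimal bound is also, up to a constant, the minimax risk of linear estimators. For optimally selected samples, its rate improves from $1/\sqrt n$ to nearly $1/n$, and the same product is necessary.

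## 1 Introduction

Relating the generalization of a neural network to its weight matrices is a central problem of learning theory. Most known bounds use matrix norms (Bartlett et al., 2017; Golowich et al., 2018) and favor weights of nearly low rank. Hashimoto et al. (2024) developed an approach for full-rank weights. They write the network as a product of Koopman operators on reproducing kernel Hilbert spaces (RKHSs). On a Sobolev space of order $s>d/2$, each weight matrix $W$ then contributes $\max\{1,\|W\|^s\}/|\det W|^{1/2}$ to the bound, and each activation $\sigma$ contributes the norm of its Koopman operator $K_\sigma$. They leave three directions open: evaluating $\|K_\sigma\|$, changing the function space, and estimating several operators together.

In this paper, we determine how much these directions can gain among Hilbert spaces. Let $F$ be the class of networks of width $d$ and depth $L$ with $\|W_j\|\le C$ and $|\det W_j|\ge D$. Let the slopes of the activation range from $\alpha$ to $\beta$, and put $\kappa=\beta/\alpha$. For $n$ samples and $\beta C\ge1$, we prove

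$$
\text{best bound over all RKHSs}\ \asymp\ \frac{\Lambda}{\sqrt n},\qquad
\Lambda:=\kappa^{(d-1)(L-1)/2}\Big(\frac{C^d}{D}\Big)^{L/2},\tag{1}
$$

with constants independent of $L$, $C$, $D$, and $n$. The lower bound allows any kernel and any way of estimating the norm of the network. The upper bound treats one operator at a time. Estimating the operators together therefore gains at most a constant.

The number $\Lambda$ also determines the difficulty of two statistical problems whose statements involve no function space. The contributions are listed below.

- We prove (1) with an explicit kernel that reaches the endpoint exponent $d/2$ (Subsection 4.1).
- For $\beta=1$, we show that the smallest possible $\|K_\sigma\|$ is exactly $\kappa^{(d-1)/2}$. On Sobolev spaces, it is at least $(cs/\log s)^s$ for every non-affine smooth bi-Lipschitz activation (Subsection 4.2).
- For injective weights, we give upper and lower bounds that depend on the input dimension and not on the hidden widths (Subsection 4.3).
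- We show that the minimax risk of linear estimators, which include ridge regression with any kernel, has order $\Lambda/\sqrt n$ (Subsection 5.1).
- We show that the generalization gap of the best weighted subset of $n$ data points is $\Lambda/n$, up to a factor of order $\sqrt{L(L+\log n)}$ (Subsection 5.2).

## 2 Related works

**Koopman-based bounds.** The bound of Hashimoto et al. (2024) has been extended to multitask networks (Mohammadigohari et al., 2026). Hashimoto et al. (2025) replace Sobolev spaces with $L^2$, where $\|K_\sigma\|$ is easy to evaluate. Their bound concerns a smoothed network and diverges as the smoothing is removed. These results are upper bounds for particular spaces (Table 1). We know of no earlier lower bound for the method over all spaces.

| Authors | Per weight matrix | Per activation | Type |
|---|---|---|---|
| Hashimoto et al. (2024) | $\max\{1,C^s\}/\sqrt D$, $s>d/2$ | Sobolev norm of $K_\sigma$ | Upper |
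| Hashimoto et al. (2025) | $1/\sqrt D$ | $\alpha^{-d/2}$ | Upper, smoothed network |
| This paper | $C^{d/2}/\sqrt D$ | $\kappa^{(d-1)/2}$ | Upper and lower |

*Table 1: Factors in Koopman-based bounds for invertible weights.*

**Lower bounds for kernel methods.** Separations between networks and kernels are known in terms of the dimension (Yehudai & Shamir, 2019; Kamath et al., 2020) and of the convergence rate (Hayakawa & Suzuki, 2020). Ganguli & Constantinescu (2026) give a separation exponential in the depth for the neural tangent kernel on the circle. Our result covers all linear estimators and has a matching upper bound in the depth, the weights, and the sample size. The use of second moments to bound linear risk goes back at least to Donoho et al. (1990).

**Discrepancy and transfer operators.** The optimum over kernels is the factorization norm $\gamma_2$, which is closely tied to discrepancy (Matoušek et al., 2020). Our lower bound adapts Beck's (1987) method of averaging Fourier transforms over rotations. Our subset selection follows the halving method used by Phillips & Tai (2020) and Karnin & Liberty (2019). Our upper bound uses the principle that a composition operator is governed by its Jacobian at high frequencies, which is familiar for transfer operators (Gundlach & Latushkin, 2003). We choose a norm in which the remaining terms are absorbed without any loss per layer.

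## 3 Preliminaries

### 3.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The $k$th derivative $\nabla^kh$ is regarded as a $k$-linear form. The Koopman operator of a map $\psi$ is $K_\psi h=h\circ\psi$. Unless stated otherwise, $d\ge3$, and $c$ denotes a positive constant that depends only on $d$ and $\sigma$ and may change between occurrences. We put $\nu=\lfloor d/2\rfloor+1$.

### 3.2 The best bound obtainable from an RKHS

For an RKHS $H$ on $\mathbb R^d$ with kernel $\mathsf k$, put $B_H^2=\sup_x\mathsf k(x,x)$. For a function class $F$, define

$$
\Gamma(F)=\inf_{H\supseteq F}\ B_H\sup_{f\in F}\|f\|_H .
$$

The infimum runs over all RKHSs containing $F$. The empirical Rademacher complexity satisfies $\hat R_n(\mathbf x,F)\le\Gamma(F)/\sqrt n$. The two main theorems of Hashimoto et al. (2024) are proved by bounding $B_H\sup_f\|f\|_H$. Hence $\Gamma(F)/\sqrt n$ is the limit of this method, whichever spaces are assigned to the layers.

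### 3.3 Problem setting

Let $0<D\le C^d$ and $\mathcal W(C,D)=\{W\in\mathbb R^{d\times d}:\|W\|\le C,\ |\det W|\ge D\}$. In particular, $\mathcal W(1,1)$ is the orthogonal group. Let $F$ consist of the networks

$$
f=g\circ b_L\circ W_L\circ\sigma\circ b_{L-1}\circ W_{L-1}\circ\cdots\circ\sigma\circ b_1\circ W_1,\tag{2}
$$

where $W_j\in\mathcal W(C,D)$, the $b_j$ are arbitrary shifts, $\sigma$ acts elementwise, and $g(y)=e^{-\|y\|^2}$. This is the class $F_{\rm inv}(C,D)$ of Hashimoto et al. (2024) with their standard choice of $g$.

**Assumption 1.** We have $\sigma\in C^\nu(\mathbb R)$, $0<\alpha\le\sigma'\le\beta$, and $|\sigma^{(k)}|\le M$ for $2\le k\le\nu$.

**Assumption 2.** The derivative $\sigma'$ tends to $\alpha$ at $-\infty$ and to $\beta$ at $+\infty$. Moreover, for $2\le k\le \nu$,

$$
|\sigma^{(k)}(t)|\le M\min\{\sigma'(t)-\alpha,\ \beta-\sigma'(t),\ (1+t^2)^{-1}\}.
$$

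**Example 1.** For $0<\alpha<1$, the smooth leaky ReLUs

$$
\alpha t+(1-\alpha)\log(1+e^t)\qquad\text{and}\qquad\tfrac12\big((1+\alpha)t+(1-\alpha)\sqrt{1+t^2}\big)
$$

satisfy both assumptions with $\beta=1$. For the first, every derivative of order at least two is $S(1-S)$ times a polynomial in the logistic function $S$. For the second, these derivatives are $O((1+t^2)^{-3/2})$, while $\sigma'$ stays at distance at least $(1-\alpha)/(4+4t^2)$ from $\alpha$ and $1$.

## 4 The optimal Koopman-based bound

All proofs are given in Appendix A.

### 4.1 Bounds for invertible weight matrices

**Theorem 1 (First Main Theorem).** *Under Assumptions 1 and 2, if $\beta C\ge1$, then for every $L\ge1$,*

$$
5^{-d}\Lambda\le\Gamma(F)\le c\,\Lambda .
$$

For the upper bound, we use the kernel

$$
\mathsf k(x,y)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{e^{\mathrm i(x-y)\cdot\omega}}{\sum_{k=1}^{\nu}\|\omega\|^{2k}}\,\mathrm d\omega .
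$$

The integral converges because $d\ge3$ and $2\nu>d$. Let $H_\rho$ be the RKHS of $\mathsf k(\rho x,\rho y)$ for $\rho>0$. The constant $B_{H_\rho}$ does not depend on $\rho$. For $h\in W^{\nu,2}(\mathbb R^d)$, Plancherel's theorem gives

$$
\|h\|_{H_\rho}^2=\rho^d\int_{\mathbb R^d}\sum_{k=1}^\nu\rho^{-2k}|\nabla^kh|_{\rm HS}^2\,\mathrm dx,\tag{3}
$$

where HS denotes the Hilbert–Schmidt norm. There is no term of order zero, which is what yields the exponent $d-1$ of $\kappa$. The bandwidth $\rho$ changes from layer to layer, which is what yields the exponent $d/2$ of $C$.

**Lemma 2.** *Shifts act isometrically on $H_\rho$, and $\|K_W\|_{H_\rho\to H_{C\rho}}\le(C^d/D)^{1/2}$ for $W\in\mathcal W(C,D)$. Under Assumptions 1 and 2, there is $\rho_0=\rho_0(d,\sigma)$ such that*

$$
\|K_\sigma\|_{H_\rho\to H_{\beta\rho}}\le\kappa^{(d-1)/2}\qquad(\rho\ge\rho_0).
$$

The lower bound comes from the next lemma, which says that $F$ is large in every direction on a suitable grid. Put $r=\Lambda^{2/(d-1)}$ and $m_0=c_d\,r^d\log^{d/2}(2r)$, where $c_d$ is a sufficiently large constant depending only on $d$.

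**Lemma 3.** *Assume only that $\sigma\in C^1$ and that $\sigma'$ tends to $\alpha$ at $-\infty$ and to $\beta$ at $+\infty$, where $0<\alpha\le\beta$. For every real $m\ge m_0$, there are a set $X\subset\mathbb R^d$ with $m\le|X|\le2m$ and a random vector $h$ in the closure of $\{f|_X:f\in F\}$ such that*

$$
\mathbb E\langle v,h\rangle^2\ge\frac{25^{-d}\Lambda^2}{|X|}\,\|v\|^2\qquad(v\in\mathbb R^X).\tag{4}
$$

*The same statement holds for the class $\{f^2:f\in F\}$.*

**Comparison to existing bounds.** Hashimoto et al. (2024) note that their constant diverges as $s\downarrow d/2$. Theorem 1 attains the endpoint with a finite constant and shows that no kernel goes below it. For orthogonal weights, the optimum is $\kappa^{(d-1)(L-1)/2}$ up to a constant. Although the weight factors equal $1$ in this case, every RKHS bound is exponential in $d$ once $\kappa^{L-1}>25$.

**Remark 4.** Theorem 1 remains true if the weights must have prescribed singular values, with maximum $C$ and product $D$. Thus no other feature of the spectrum matters. Under Assumption 1 alone and $\beta C\ge1$, we still have

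$$
\Gamma(F)\le c\,\Theta^{d/2-1}\Lambda,\qquad \Theta:=\sum_{i=0}^{L-1}(\beta C)^{-i}\le L .
$$

### 4.2 The Koopman operator of the activation function

Theorem 1 identifies the best possible activation factor exactly.

**Proposition 5.** *Let Assumptions 1 and 2 hold with $\beta=1$. Consider the RKHSs that have a bounded kernel, contain $g$, and on which shifts and orthogonal maps act isometrically. The minimum of $\|K_\sigma\|$ over these spaces is $\kappa^{(d-1)/2}$. It is attained by $H_\rho$ for every $\rho\ge\rho_0$.*

Sobolev spaces are far from this minimum. We give $W^{s,2}(\mathbb R^d)$ the norm with Fourier weight $(1+\|\omega\|^2)^s$.

**Proposition 6.** *Let $\sigma\in C^\infty(\mathbb R)$ be non-affine with $0<\alpha\le\sigma'\le\beta$. There are $c_\sigma,s_\sigma>0$, depending only on $\sigma$, such that for all $d\ge1$ and all real $s>\max\{d/2,s_\sigma\}$,*

$$
\|K_\sigma\|_{W^{s,2}\to W^{s,2}}\ge\Big(\frac{c_\sigma s}{\log s}\Big)^s .
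$$

*If $\sigma'$ extends to a bounded holomorphic function on a strip around $\mathbb R$, then the norm is at most $(c'_\sigma s)^s$ for every integer $s>d/2$.*

The second condition holds in Example 1. Replacing the Sobolev space with $H_\rho$ therefore lowers the cost of each activation from at least $d^{(1/2-o(1))d}$ to $\kappa^{(d-1)/2}$.

### 4.3 Bounds for injective weight matrices

Let $d=d_0\le d_1\le\dots\le d_L$ and $q\ge1$. Let $F_{\rm inj}$ consist of the networks (2) in which $W_j\in\mathbb R^{d_j\times d_{j-1}}$ has all its singular values in $[C/q,C]$.

**Proposition 7.** *Under Assumptions 1 and 2, if $\beta C\ge1$, then*

$$
5^{-d}\,(\kappa^{L-1}q^L)^{(d-1)/2}\le\Gamma(F_{\rm inj})\le c\,\Theta^{d/2-1}(\kappa^{L-1}q^L)^{d/2}.
$$

*The constant $c$ does not depend on $d_1,\dots,d_L$.*

Thus the method can give a bound independent of the hidden widths, while the dependence on the input dimension is unavoidable. The bound also contains none of the network-dependent restriction factors $G_j$ of Hashimoto et al. (2024).

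## 5 Statistical problems for which the bound is sharp

### 5.1 Linear estimators

We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$. The $x_i$ are i.i.d. from a distribution $P$. The $\xi_i$ are i.i.d., independent of the inputs, with mean $0$ and variance $1$. An estimator is *linear* if $\hat f(x)=\sum_iy_i\psi_i(x;x_1,\dots,x_n)$ for some functions $\psi_i$. Define

$$
\mathcal E_n(F)=\sup_P\ \inf_{\hat f\text{ linear}}\ \sup_{f\in F}\ \mathbb E\|\hat f-f\|_{L^2(P)}^2 .
$$

This allows kernel ridge regression with a kernel chosen from both $P$ and the inputs.

**Theorem 8 (Second Main Theorem).** *Under the assumptions of Theorem 1, for $n\ge c\,\Lambda^{2+4/(d-1)}\log^d(2\Lambda)$,*

$$
\frac{5^{-d}}{3}\,\frac{\Lambda}{\sqrt n}\le\mathcal E_n(F)\le c\,\frac{\Lambda}{\sqrt n}.
$$

*The upper bound holds for all $n$, with an estimator that does not depend on $P$.*

The bound $\Lambda/\sqrt n$ is informative only for $n\ge\Lambda^2$, so for large $d$ the exponent in the condition on $n$ is close to the smallest possible.

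Nonlinear estimators can do much better. This follows by counting parameters, with some care because the inputs and biases are unbounded.

**Lemma 9.** *Under Assumptions 1 and 2, for any $m$ points there is a subset of $F\cup\{0\}$ that approximates every $f\in F$ within $1/(2m)$ at these points and has cardinality at most $\exp(c'L(L+\log m))$. Here and below, $c'$ depends only on $d,\sigma,C,D$.*

By Massart's finite class lemma, $\hat R_n(\mathbf x,F)\le c'\sqrt{L(L+\log n)/n}$. For bounded noise, least squares over $F$ therefore has a risk bound polynomial in $L$. In contrast, every linear estimator pays the factor $\kappa^{(d-1)(L-1)/2}$, even for orthogonal weights.

### 5.2 Optimally selected samples

The factor $\Lambda$ is also necessary for uniform approximation of the loss when the sample is selected rather than random. Let $\ell_f(x,y)=(f(x)-y)^2$ and

$$
\Delta_n(F)=\sup_{m,\,(x_i,y_i)_{i\le m}}\ \inf_w\ \sup_{f\in F}\Big|\sum_{i=1}^m\Big(\frac1m-w_i\Big)\ell_f(x_i,y_i)\Big| .
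$$

The data lie in $\mathbb R^d\times[0,1]$, and $w\in\mathbb R^m$ has at most $n$ nonzero entries.

**Theorem 10.** *Under the assumptions of Theorem 1, for $n\ge m_0$,*

$$
\frac{5^{-d}}6\,\frac\Lambda n\le\Delta_n(F)\le c'\sqrt{L(L+\log n)}\ \frac\Lambda n .
$$

*The upper bound holds for all $n$, with equal positive weights on the selected points.*

## 6 Conclusion and discussion

We determined the best Koopman-based bound for invertible networks up to a constant independent of the depth and the weights. The ratio between the norm and the determinant, with exponent $d/2$, measures the cost of learning these networks by a linear estimator. It also governs the size of the subsets that preserve their losses.

The results have several limitations. The lower bounds concern RKHS bounds, linear estimators, and selected samples. They are not lower bounds on the Rademacher complexity, which can be much smaller by Lemma 9. They use unrestricted inputs and biases, as the original setting permits, and the optimum on a fixed bounded domain may be smaller. We have not optimized the dependence of $c$ on $d$. If $\sigma'$ overshoots its limits, as for the activation in the experiments of Hashimoto et al. (2024), then Lemma 3 and Remark 4 apply with different values of $\kappa$. That gap, the gap in Proposition 7, and the cases $\beta C<1$ and $d\le2$ are not settled here.

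## Appendix A Proofs

We first give a pointwise estimate. For a $C^\nu$ function $h$ on a Euclidean space, put

$$
[h]_\rho(y)^2=\sum_{k=1}^\nu\rho^{-2k}|\nabla^kh(y)|^2,
$$

where $|\cdot|$ is either the Hilbert–Schmidt norm throughout or the multilinear operator norm throughout. Put also

$$
\lambda(x)=\max_i\sigma'(x_i),\qquad\varepsilon(x)=\max_i\max_{2\le k\le\nu}|\sigma^{(k)}(x_i)|.
$$

**Lemma A.** *If $\|W\|\le C$, then $[h\circ W]_{C\rho}(x)\le[h]_\rho(Wx)$. Under Assumption 1, there is $c_1=c_1(\nu,\alpha,\beta,M)$ such that, in every dimension and for every $\rho\ge1$,*

$$
[h\circ\sigma]_{\beta\rho}(x)\le\frac{\lambda(x)}\beta\Big(1+\frac{c_1\varepsilon(x)}\rho\Big)[h]_\rho(\sigma(x)).\tag{5}
$$

**Proof.** The first claim follows from $\|W^{\otimes k}\|\le C^k$.

The derivative $\nabla^k\sigma(x)$ maps $e_i^{\otimes k}$ to $\sigma^{(k)}(x_i)e_i$ and all other basis tensors to zero. Its norm as a linear map on the Hilbert tensor power is therefore $\max_i|\sigma^{(k)}(x_i)|$. For either choice of $|\cdot|$, the Faà di Bruno formula gives

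$$
|\nabla^k(h\circ\sigma)(x)|\le\sum_{\pi}|\nabla^{|\pi|}h(\sigma(x))|\prod_{I\in\pi}\max_i|\sigma^{(|I|)}(x_i)|,\tag{6}
$$

where $\pi$ runs over the partitions of $\{1,\dots,k\}$.

The partition into singletons contributes $\lambda(x)^k|\nabla^kh(\sigma(x))|$. Every other partition has at most $k-1$ blocks, one of which has size at least two. It contributes at most $\varepsilon(x)\max\{1,\beta,M\}^\nu\rho^{k-1}[h]_\rho(\sigma(x))$. Divide by $(\beta\rho)^k$ and apply the triangle inequality in $\mathbb R^\nu$. Since $(\lambda/\beta)^k\le\lambda/\beta$ and $\lambda\ge\alpha$, we obtain (5). $\square$

### Proof of Lemma 2

The space $W^{\nu,2}$ is dense in $H_\rho$, as one sees by removing frequencies near zero. Hence $C_c^\infty$ is dense as well. Norm convergence in an RKHS implies pointwise convergence, so it suffices to prove the bounds for $h\in C_c^\infty$.

The claim for shifts follows from (3). By (3), Lemma A, and a change of variables,

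$$
\|h\circ W\|_{H_{C\rho}}^2\le(C\rho)^d\int[h]_\rho(Wx)^2\,\mathrm dx\le\frac{C^d}{D}\|h\|_{H_\rho}^2 .
$$

For the activation, fix $x$ and order the coordinates so that $\lambda(x)=\sigma'(x_1)$. Then

$$
\frac{\det\nabla\sigma(x)}{\beta\alpha^{d-1}}\Big(\frac\beta{\lambda(x)}\Big)^2=\frac\beta{\sigma'(x_1)}\prod_{i=2}^d\frac{\sigma'(x_i)}\alpha .\tag{7}
$$

The $i$th factor on the right is at least $1+\min\{\sigma'(x_i)-\alpha,\beta-\sigma'(x_i)\}/\beta$. By Assumption 2, the product is at least $1+\varepsilon(x)/(M\beta)$.

Set $\rho_0=\max\{1,c_1M,3c_1M\beta\}$. For $\rho\ge\rho_0$,

$$
\Big(1+\frac{c_1\varepsilon(x)}\rho\Big)^2\le1+\frac{3c_1\varepsilon(x)}\rho\le1+\frac{\varepsilon(x)}{M\beta}.
$$

Combining this with (5) and (7) gives

$$
[h\circ\sigma]_{\beta\rho}(x)^2\le\frac{\det\nabla\sigma(x)}{\beta\alpha^{d-1}}\,[h]_\rho(\sigma(x))^2 .
$$

Multiply by $(\beta\rho)^d$, integrate, and substitute $y=\sigma(x)$. The result is $\|h\circ\sigma\|^2_{H_{\beta\rho}}\le\kappa^{d-1}\|h\|^2_{H_\rho}$. $\square$

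### Proof of Lemma 3

*Step 1: anisotropic Gaussians are limits of networks.* Put $\tau_u(y)=\sigma(u+y)-\sigma(u)$. For $u=t(1,-1,\dots,-1)$ and $t\to\infty$, the map $\tau_u$ converges uniformly on bounded sets to $J=\operatorname{diag}(\beta,\alpha,\dots,\alpha)$.

Let $\Sigma=\operatorname{diag}(C,\eta,\dots,\eta)$ with $\eta=(D/C)^{1/(d-1)}\le C$. For an orthogonal matrix $U$ and $z\in\mathbb R^d$, the function

$$
x\mapsto g\big(\Sigma\,\tau_u(\Sigma\cdots\tau_u(\Sigma U(x-z)))\big),\tag{8}
$$

with $L$ copies of $\Sigma$, belongs to $F$. Its pointwise limit is $g(\Sigma^LJ^{L-1}U(x-z))$. Write $\Sigma^LJ^{L-1}=aA$, where $a=C^L\beta^{L-1}$. The matrix $A$ is diagonal and

$$
A_{11}=\|A\|=1,\qquad\det A=\Lambda^{-2},\qquad\|A^{-1}\|=r.\tag{9}
$$

Let $\phi(x)=e^{-\|Ax\|^2}$. It suffices to prove (4) for the functions $\phi(U(x-z))$. Dividing the point set by $a$ then gives the claim for $F$, and dividing it by $\sqrt2a$ gives the claim for the squares. From now on we use only (9).

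*Step 2: averaging over rotations.* Let $U$ be Haar distributed and $\theta$ uniform on the unit sphere. With $\hat\phi(\omega)=\int\phi(x)e^{-\mathrm ix\cdot\omega}\mathrm dx$, we have

$$
\Psi(\omega):=\mathbb E_U|\hat\phi(U\omega)|^2=\pi^d\Lambda^4\,\mathbb E_\theta\exp\big(-\|\omega\|^2\|A^{-1}\theta\|^2/2\big).
$$

Realize $\theta$ as $x/\|x\|$ with $x$ uniform in the unit ball. Let $\mathbb B$ be the ball of radius $1/3$ centered at $2e_1/3$. The set $A\mathbb B$ lies in the unit ball and has probability $3^{-d}\Lambda^{-2}$. If $x=Ay$ with $y\in\mathbb B$, then

$$
\|A^{-1}\theta\|^2=\frac{\|y\|^2}{\|Ay\|^2}\le\frac{\|y\|^2}{y_1^2}\le\frac43 .
$$

Hence

$$
\Psi(\omega)\ge(\pi/3)^d\Lambda^2e^{-2\|\omega\|^2/3}.\tag{10}
$$

*Step 3: averaging over shifts.* Let $\delta=\pi\sqrt{2/3}$, $N=\lceil m^{1/d}\rceil$, and $X=\delta\{1,\dots,N\}^d$. For $v\in\mathbb R^X$, put

$$
S(U,z)=\sum_{x\in X}v_x\phi(U(x-z)),\qquad\hat v(\omega)=\sum_{x\in X}v_xe^{-\mathrm ix\cdot\omega}.
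$$

On the cube $[-\pi/\delta,\pi/\delta]^d$ we have $\|\omega\|^2\le3d/2$, and the integral of $|\hat v|^2$ over this cube is $(2\pi/\delta)^d\|v\|^2$. Plancherel's theorem and (10) give

$$
\mathbb E_U\int S(U,z)^2\,\mathrm dz=\frac1{(2\pi)^d}\int|\hat v|^2\Psi\,\mathrm d\omega\ge\frac{\delta^d\Lambda^2}{(2\pi e)^d}\|v\|^2 .\tag{11}
$$

*Step 4: restricting the shifts.* Let $Q=[\delta-R,\delta N+R]^d$. We have $\phi(Uy)\le e^{-\|y\|^2/r^2}$, and so

$$
\sum_{x\in X}\phi(U(x-z))\le(1+\sqrt\pi r/\delta)^d\le(2r)^d .
$$

By the Cauchy–Schwarz inequality,

$$
\int_{z\notin Q}S^2\,\mathrm dz\le(2r)^d\|v\|^2\int_{\|y\|>R}e^{-\|y\|^2/r^2}\mathrm dy\le(6r^2)^de^{-R^2/(2r^2)}\|v\|^2 .
$$

Take $R$ to be a large multiple of $r\sqrt{\log(2r)}$, with the multiple depending only on $d$. Since $2\pi e<18$ and $\Lambda\ge1$, inequality (11) yields

$$
\mathbb E_U\int_QS^2\,\mathrm dz\ge18^{-d}\delta^d\Lambda^2\|v\|^2 .
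$$

If $c_d$ is large enough, then $m\ge m_0$ implies $\delta N\ge6R$ and $m\le N^d\le2m$. The volume of $Q$ is then at most $(4\delta/3)^d|X|$. Choosing $z$ uniformly in $Q$ gives $\mathbb ES^2\ge24^{-d}\Lambda^2\|v\|^2/|X|$. The distribution of $(U,z)$ does not depend on $v$, so (4) follows. $\square$

### Proof of Theorem 1

For the upper bound, regard $g$ as an element of $H_{\beta\rho_0}$ and apply Lemma 2 from the last layer to the first. The operators $K_\sigma$ are applied at bandwidths $\rho_0(\beta C)^i\ge\rho_0$ for $1\le i\le L-1$. With $\rho=\rho_0(\beta C)^L$, we obtain

$$
\|f\|_{H_\rho}\le\Lambda\|g\|_{H_{\beta\rho_0}}\qquad(f\in F).\tag{12}
$$

Both $\|g\|_{H_{\beta\rho_0}}$ and $B_{H_\rho}$ depend only on $d$ and $\sigma$.

For the lower bound, let $H$ be any RKHS with $B_H<\infty$ and $R:=\sup_{f\in F}\|f\|_H<\infty$. Take $X$ and $h$ from Lemma 3. Let $G$ be the Gram matrix of the kernel on $X$, plus $tI$ for some $t>0$.

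The reproducing property gives $|\langle v,f|_X\rangle|^2\le R^2v^*Gv$ for all $v$. This inequality passes to limits, so it holds for $h$. Taking $v=G^{-1}h$ gives $h^*G^{-1}h\le R^2$. Therefore, by (4),

$$
R^2\ge\operatorname{tr}\big(G^{-1}\mathbb E\,hh^*\big)\ge\frac{25^{-d}\Lambda^2}{|X|}\operatorname{tr}G^{-1}\ge25^{-d}\Lambda^2\frac{|X|}{\operatorname{tr}G}\ge\frac{25^{-d}\Lambda^2}{B_H^2+t}.
$$

Letting $t\downarrow0$ proves the claim. $\square$

### Details of Remark 4

For prescribed singular values, let $\Sigma$ in (8) list them in decreasing order. Then (9) holds with a different value of $r$. This changes only $m_0$, which plays no role in Theorem 1.

Under Assumption 1 alone, the right side of (7) is still at least $1$. The proof of Lemma 2 then gives

$$
\|K_\sigma\|_{H_\rho\to H_{\beta\rho}}\le(1+c_1M/\rho)\,\kappa^{(d-1)/2}\qquad(\rho\ge1).
$$

Start with $g\in H_{\beta\Theta}$. The activations are applied at bandwidths $\Theta(\beta C)^i\ge1$, and

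$$
\prod_{i=1}^{L-1}\Big(1+\frac{c_1M}{\Theta(\beta C)^i}\Big)\le e^{c_1M}.\tag{13}
$$

Finally, (3) gives $\|g\|_{H_{\beta\Theta}}\le c\,\Theta^{d/2-1}$. $\square$

### Proof of Proposition 5

Take $C=D=1$. For any space $H$ as in the statement, Theorem 1 gives

$$
5^{-d}\kappa^{(d-1)(L-1)/2}\le B_H\|g\|_H\|K_\sigma\|^{L-1}.
$$

Letting $L\to\infty$ proves the lower bound. Lemma 2 shows that $H_\rho$ attains it. $\square$

### Proof of Proposition 6

We use two classical inequalities (see DeVore & Lorentz, 1993).

- Kolmogorov's inequality on $\mathbb R$ states that $\|u^{(k)}\|_\infty\le2\|u\|_\infty^{1-k/p}\|u^{(p)}\|_\infty^{k/p}$ for $0\le k\le p$. It extends to complex $u$ by taking real parts of unimodular multiples.
- Bernstein's inequality for ellipses implies that a polynomial of degree at most $p$ bounded by $1$ on $[-1,1]$ is bounded by $3^p$ on the complex unit disc.

In this proof, $A_1,A_2,\dots\ge1$ depend only on $\sigma$. We write $\|h\|_s^2=(2\pi)^{-d}\int|\hat h|^2(1+\|\omega\|^2)^s\mathrm d\omega$. We may assume that $\|K_\sigma\|<\infty$ and that $s$ is large. Put $p=\lfloor s\rfloor-1$ and $S=\lceil s\rceil$.

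*Step 1: derivatives of $e^{\mathrm it\sigma}$.* Let $\chi$ be the convolution of $\mathbf 1_{[-S-1,S+1]}$ with $S$ copies of $\frac12\mathbf 1_{[-1,1]}$. This standard cutoff equals $1$ on $[-1,1]$, has support of length $4S+2$, and satisfies $\|\chi^{(k)}\|_\infty\le1$ for $k\le S$.

For $t\in[-1,1]$ and $x_0\in\mathbb R$, put $u(y)=e^{\mathrm ity}\chi(y-\sigma(x_0))$. Then $\|u^{(k)}\|_\infty\le2^k$, and so $\|u\|_s^2\le(4S+2)5^S$.

Let $\zeta$ be a function of the other $d-1$ variables, with unit $L^2$ norm and Fourier support in the unit ball. It is omitted if $d=1$. We have

$$
\|u\otimes\zeta\|_s\le2^{s/2}\|u\|_s,\qquad\|(u\otimes\zeta)\circ\sigma\|_s\ge\beta^{-(d-1)/2}\|u\circ\sigma\|_s .
$$

Moreover, $\|(u\circ\sigma)^{(p)}\|_\infty\le\sqrt2\|u\circ\sigma\|_s$, and $u\circ\sigma=e^{\mathrm it\sigma}$ near $x_0$. Since $d<2s$, it follows that

$$
\|\partial^pe^{\mathrm it\sigma}\|_\infty\le A_1^s\|K_\sigma\|=:\Omega^p\qquad(t\in[-1,1]).
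$$

*Step 2: derivatives of powers.* Because $\sigma$ is not affine, there is $a$ such that $w(x)=\sigma(x+a)-\sigma(x)$ is nonconstant. This function is bounded. Kolmogorov's inequality gives $\|\partial^ke^{\mathrm it\sigma}\|_\infty\le2\Omega^k$ for $k\le p$. The Leibniz rule then gives $\|\partial^pe^{\mathrm itw}\|_\infty\le4(2\Omega)^p$.

For fixed $x$, the function $e^{-\mathrm itw}\partial^pe^{\mathrm itw}$ is a polynomial in $t$ of degree at most $p$. Hence $|\partial^pe^{\mathrm itw}|\le4e^{\|w\|_\infty}(6\Omega)^p$ for complex $|t|\le1$. Cauchy's estimate for the Taylor coefficients in $t$ yields

$$
\|\partial^p(w^j)\|_\infty\le A_2\,j!\,(6\Omega)^p\qquad(j\ge0).\tag{14}
$$

*Step 3: oscillation.* Let $T_m$ be the Chebyshev polynomial of degree $m\ge3$, rescaled to the closure of the range of $w$. The absolute values of its coefficients sum to at most $A_3^m$, and $|T_m\circ w|\le1$.

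On some fixed bounded interval, $w$ covers the middle half of its range. There $T_m\circ w$ runs through $\cos m\theta$ for $\pi/3\le\theta\le2\pi/3$, so its total variation is at least $m/3$. By Kolmogorov's inequality and (14),

$$
m/A_4\le\|(T_m\circ w)'\|_\infty\le12\,\Omega\,(A_2A_3^m\,m!)^{1/p}.
$$

Take $m=\lfloor s/\log s\rfloor$. Then $m!\le e^s$, and so $\Omega\ge s/(A_5\log s)$. Since $\|K_\sigma\|=A_1^{-s}\Omega^p$ and $p>s-2$, the lower bound follows.

*The upper bound.* Cauchy's estimate gives $\|\sigma^{(k)}\|_\infty\le A_6^kk!$ for $k\ge1$. The partitions in (6) satisfy

$$
\sum_\pi\prod_{I\in\pi}|I|!=\sum_{j=1}^k\binom{k-1}{j-1}\frac{k!}{j!}\le2^kk! .
$$

By (6) and a change of variables, $\|\nabla^k(h\circ\sigma)\|_{L^2}\le(2A_6)^kk!\,\alpha^{-d/2}\|h\|_s$ for $0\le k\le s$, with Hilbert–Schmidt norms. The identity $\|h\|_s^2=\sum_k\binom sk\|\nabla^kh\|_{L^2}^2$, applied to $h\circ\sigma$, and the inequality $d<2s$ complete the proof. $\square$

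### Proof of Proposition 7

For the lower bound, use (8) with the $j$th copy of $\Sigma$ replaced by the $d_{j-1}\times d_{j-1}$ matrix $\operatorname{diag}(C,C/q,\dots,C/q)$ followed by the coordinate embedding into $\mathbb R^{d_j}$. Since $\tau_u(0)=0$, all coordinates after the first $d$ remain zero. The proofs of Lemma 3 and Theorem 1 apply with $\Lambda=(\kappa^{L-1}q^L)^{(d-1)/2}$.

For the upper bound, use multilinear operator norms in Lemma A. The derivatives of $\|y\|^2$ have norms $2\|y\|,2,0,\dots$ in every dimension. Hence $|\nabla^kg(y)|\le c\,e^{-\|y\|^2/2}$ for $k\le\nu$, with $c$ independent of $d_L$.

Write $f=g\circ\Phi$ and $\rho=\Theta(\beta C)^L$. By Lemma A and (13),

$$
[f]_\rho(x)\le e^{c_1M}[g]_{\beta\Theta}(\Phi(x))\le c\,\Theta^{-1}e^{-\|\Phi(x)\|^2/2}.
$$

We have $\|\Phi(x)-\Phi(x')\|\ge\mu\|x-x'\|$ with $\mu=\alpha^{L-1}(C/q)^L$. If $x_0$ minimizes $\|\Phi\|$, the triangle inequality gives $\|\Phi(x)\|\ge\mu\|x-x_0\|/2$. In particular, $f\in W^{\nu,2}(\mathbb R^d)$.

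The Hilbert–Schmidt norm of a $k$-linear form on $\mathbb R^d$ is at most $d^{k/2}$ times its operator norm. Thus (3) gives $\|f\|_{H_\rho}^2\le c\,\Theta^{-2}(\rho/\mu)^d$. Since $\rho/\mu=\beta\Theta\kappa^{L-1}q^L$, the claim follows. $\square$

### Proof of Theorem 8

*Lower bound.* Put $\Lambda_0=5^{-d}\Lambda$ and $m=\Lambda_0\sqrt n$. Since $r\le\Lambda$, the condition on $n$ ensures $m\ge m_0$. Take $X$ and $h$ from Lemma 3, and let $P$ be uniform on $X$. Put $N=|X|$ and $\gamma=\Lambda_0^2/N$.

The risk of a fixed linear estimator is a quadratic polynomial in $f|_X$. Its supremum over $F$ is therefore at least its average over $h$.

Condition on the inputs. Then $\hat f|_X=Ty$ for a matrix $T$, and $y=Sh+\xi$, where $S_{ix}=\mathbf 1\{x_i=x\}$. By (4),

$$
\mathbb E\|Ty-h\|^2\ge\gamma\|TS-I\|_{\rm HS}^2+\|T\|_{\rm HS}^2 .
$$

Let $n_x$ be the number of inputs equal to $x$, and let $t_x=(TS)_{xx}=\sum_{i:x_i=x}T_{xi}$. If $n_x>0$, row $x$ contributes at least

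$$
\gamma(1-t_x)^2+\frac{t_x^2}{n_x}\ge\frac1{\gamma^{-1}+n_x}.
$$

If $n_x=0$, then $t_x=0$ and the final bound still holds. By Jensen's inequality and $m\le N\le2m$, the risk is at least

$$
\frac1N\sum_{x\in X}\frac1{\gamma^{-1}+n_x}\ge\frac1{N/\Lambda_0^2+n/N}\ge\frac{\Lambda_0}{3\sqrt n}.
$$

*Upper bound.* We use the standard analysis of online gradient descent (Cesa-Bianchi et al., 1996). By Theorem 1, there is an RKHS $H$ with kernel satisfying $\mathsf k(x,x)\le1$ and with $\|f\|_H\le R:=c\Lambda$ on $F$. If $R>\sqrt n$, the zero estimator has risk at most $1\le R/\sqrt n$.

Otherwise, put $\eta=R/\sqrt n\le1$, $f_0=0$, and

$$
f_t=f_{t-1}+\eta\,(y_t-f_{t-1}(x_t))\,\mathsf k(\cdot,x_t).
$$

Each $f_t$ is linear in the labels. Expanding the square and using $\eta\le1$ gives

$$
\mathbb E\|f_t-f\|_H^2\le\mathbb E\|f_{t-1}-f\|_H^2-\eta\,\mathbb E\|f_{t-1}-f\|_{L^2(P)}^2+\eta^2 .
$$

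Sum over $t$. By convexity, $\hat f=\frac1n\sum_{t=0}^{n-1}f_t$ has risk at most $R^2/(\eta n)+\eta=2R/\sqrt n$. $\square$

### Proof of Lemma 9

Put $\eta=1/(2m)$ and $T=\sqrt{\log(1/\eta)}$. Write $f=g\circ\Phi$. The singular values of $W_j$ are at least $D/C^{d-1}$, so $\|\Phi(x)-\Phi(x')\|\ge e^{-c'L}\|x-x'\|$.

If $f\le\eta$ at all sample points, we approximate it by $0$. Otherwise, choose a sample point $x_0$ with $f(x_0)>\eta$. Then $\|\Phi(x_0)\|\le T$, and $f\le\eta$ outside the ball of radius $R=2Te^{c'L}$ around $x_0$.

Let $u_j$ be the preactivation of layer $j$ at $x_0$. Then

$$
\Phi(x)=\Phi(x_0)+W_L\tau_{u_{L-1}}\big(W_{L-1}\cdots\tau_{u_1}(W_1(x-x_0))\big).\tag{15}
$$

Write each coordinate of $u_j$ as $u=\tan\vartheta$. Assumption 2 and the inequality $1+u^2\le2(1+(u+t)^2)(1+t^2)$ give, for scalar $y$,

$$
|\partial_\vartheta\tau_u(y)|=(1+u^2)\,|\sigma'(u+y)-\sigma'(u)|\le2M|y|(1+y^2).
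$$

Regard (15) as a function of the parameters $\Phi(x_0)$, $W_j$, and $\vartheta_j$, on the convex set

$$
\|\Phi(x_0)\|\le T,\qquad\|W_j\|\le C,\qquad\vartheta_j\in(-\pi/2,\pi/2)^d .
$$

This set has dimension $L(d^2+d)$. Each $\tau_u$ is $\beta$-Lipschitz and fixes zero. For $\|x-x_0\|\le R$, all intermediate vectors in (15) therefore have norm at most $e^{c'L}R$. It follows that (15) is $e^{c'L}R^3$-Lipschitz in the parameters.

Partition the parameter set into at most $(e^{c'L}/\eta)^{c'L}$ cells, on each of which (15) varies by at most $\eta$ for every such $x$. For every pair of a point $x_0$ and a cell that occurs, select one network. Two networks with the same pair differ by at most $\eta$ inside the ball, because $g$ is $1$-Lipschitz. Outside the ball, both take values in $[0,\eta]$. There are at most $m$ choices of $x_0$, which gives the claimed cardinality. $\square$

### Proof of Theorem 10

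*Lower bound.* Apply Lemma 3 to the squares, with $2n\le|X|\le4n$, and give every point the label $0$. If $w$ has at most $n$ nonzero entries, then $v_x=1/|X|-w_x$ satisfies $\|v\|^2\ge1/(2|X|)$. By (4),

$$
\sup_{f\in F}\Big|\sum_xv_xf(x)^2\Big|\ge\frac{5^{-d}\Lambda}{\sqrt2\,|X|}\ge\frac{5^{-d}\Lambda}{6n}.
$$

*Upper bound.* We use the main theorem of Bansal et al. (2019). For vectors $v_1,\dots,v_m$ of norm at most $1$ in a Euclidean space, there are random signs $\epsilon_i$ such that

$$
\mathbb E\exp\Big\langle\theta,\sum_i\epsilon_iv_i\Big\rangle\le\exp(c_0\|\theta\|^2)\qquad\text{for all }\theta,
$$

where $c_0$ is an absolute constant. It applies in a real Hilbert space by restriction to the span of the $v_i$.

Inequality (12) also holds with $f^2$ and $g^2$ in place of $f$ and $g$. Let $\mathsf k_x\in H_\rho$ represent evaluation at $x$. In $H_\rho\oplus H_\rho\oplus\mathbb R$, we have

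$$
\ell_f(x,y)=\big\langle(f^2,-2f,1),\ (\mathsf k_x,\,y\mathsf k_x,\,y^2)\big\rangle .
$$

The first vector has norm at most $c\Lambda$, and the second has norm at most $c$.

Put $\psi(m)=\sqrt{L(L+\log m)}$, and take a union bound over the set in Lemma 9. Replacing $f$ by its approximation changes each loss by at most $1/m$. Hence any data set of at most $m$ points admits signs with

$$
\sup_{f\in F}\Big|\sum_i\epsilon_i\ell_f(x_i,y_i)\Big|\le c'\Lambda\psi(m).
$$

Start with $m>n$ points of weight $1/m$. At each step, choose such signs, keep the smaller sign class, and double its weights. After $t$ steps there are at most $m_t=m/2^t$ points, each of weight $1/m_t$. The next step changes the weighted loss by at most $c'\Lambda\psi(m_t)/m_t$, uniformly in $f$.

Stop as soon as $m_t\le n$. Since $\psi(2^jn)\le\sqrt{1+j}\,\psi(n)$, the total error is at most

$$
c'\Lambda\sum_{j\ge1}\frac{\psi(2^jn)}{2^{j-1}n}\le c'\,\frac{\Lambda\psi(n)}n .\qquad\square
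$$
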